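\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\cone}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Random Quadratic Form with Coloured Noise:\\
Synchronization without the Markov Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engel and Shalova showed that the gradient flow of a white-in-time random
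quadratic form gathers the points of a sphere at two antipodal poles, and they
expected the same for other driving processes. We prove this for Gaussian noise
with stationary increments whose spectral density has an integrable reciprocal
on one interval of frequencies. Examples are fractional Brownian motion with
Hurst index above $1/4$ and every non-zero continuous stationary Gaussian noise
with integrable covariance, including band-limited noise, whose past determines
its future. An independent stationary linear drift of any size may be added.
In every dimension all Lyapunov exponents are distinct, and we identify the
exponential rate of synchronization with the first gap. A periodic Gaussian noise
shows that the spectral assumption cannot be dropped.
\end{abstract}

\tableofcontents

\section{Introduction}
The object of this paper is the equation
\begin{equation}\label{eq:rqf}
\mathrm dX_t=P_{X_t}\big(D_tX_t\dd t-\partial Q_tX_t\big),\qquad
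Q_t=\tfrac1{\sqrt2}(B_t+B_t^T),
\end{equation}
on $\Sph$, $n\ge2$. Here $P_x=I-xx^T$, the processes $B$ and $D$ take values in
$\R^{n\times n}$, and $\partial$ indicates that solutions are limits of solutions
driven by piecewise linear approximations. If $D=0$ and the entries of $B$ are
independent Brownian motions, \eqref{eq:rqf} is the Random Quadratic Form (RQF)
of Engel and Shalova \cite{ES}. They prove that any two solutions become equal or
antipodal in the limit, and that the minimal weak point attractor is a pair of
poles \cite[Theorems 1.4 and 4.8]{ES}. Other driving processes are left open in
\cite[Remark 1.1]{ES}.

Their proof rests on the fact that the scalar product of two solutions is a
one-dimensional diffusion. This is lost as soon as the noise is correlated in
time. We show that the conclusion survives, in a stronger form, under a weak
condition on the spectrum of the noise.

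\subsection{Driving processes}
The entries of $B$ are independent copies of a continuous centred Gaussian
process $(\beta_t)_{t\in\R}$ with stationary increments and $\beta_0=0$. Its
spectral measure is the even measure $\nu$ with
\[
\EE\beta_s\beta_t=\int_\R\frac{(e^{i\lambda s}-1)(e^{-i\lambda t}-1)}{\lambda^2}
\,\nu(\mathrm d\lambda).
\]
Let $f$ be the density of the absolutely continuous part of $\nu$. We assume:
\begin{itemize}
\item[(S)] $1/f$ is integrable on some interval of positive length.
\item[(D)] $D$ is continuous, stationary and independent of $Q$, and
$\sup_{[0,1]}\|D\|$ has all moments.
\end{itemize}
The drift need not be symmetric, Gaussian or ergodic, and nothing is asked of the
singular part of $\nu$. We also need \eqref{eq:rqf} to be well posed, which is
condition (R) of Section~\ref{sec:lift}. Both (S) and (R) hold in the following
cases.
\begin{itemize}
\item $\beta$ is a fractional Brownian motion with Hurst index
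$\alpha\in(1/4,1)$. Here $f=c|\lambda|^{1-2\alpha}$, and $\alpha=1/2$ is the
noise of \cite{ES}.
\item $\dot\beta$ is a continuous stationary process with non-zero integrable
covariance. Here $f$ is continuous and positive somewhere.
\item $\nu$ is a positive multiple of Lebesgue measure on $J\cup(-J)$, for an
arbitrarily short interval $J$. The paths of such a \emph{band-limited} noise are
entire functions.
\end{itemize}

\subsection{Motivation: correlated layers in Transformers}
In \cite{ES} time represents the depth of a transformer, the solutions represent
tokens, and the increments of $Q$ are the weights of the linear layers. White
noise corresponds to weights drawn independently in each layer. The measure
$\nu=\delta_0$, for which $Q_t=tM$, corresponds to one matrix shared by all
layers. A general $\nu$ describes weights correlated along the depth, and $D$
describes a structured component of the weights. Our theorem says that, in this
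simplified model, clustering needs neither independent layers nor isotropic
weights.

\subsection{Related work}
\paragraph{Synchronization by noise.}
Isotropic Brownian flows on spheres are studied in \cite{Rai,CGS}. Shalova
\cite{Sha} adds a Brownian bias to the RQF and obtains a one-point attractor,
metastability and rates of convergence. Models with self-attention and common
noise are treated in \cite{FS,ABG}. In all these works the noise is independent in
time. For synchronization by additive fractional noise see \cite{BG}.

\paragraph{Lyapunov exponents.}
Equation \eqref{eq:rqf} is the projection of a linear equation, and antipodal
synchronization is governed by the gap between its first two Lyapunov exponents.
For white noise and $D=0$ the linear equation is classical, and consecutive
exponents differ by $2$ \cite{NRW}. Simplicity of the spectrum is known under
non-degeneracy conditions for independent matrices \cite{GR,GM} and over Markov
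systems \cite{Vir,AV}. Ledrappier's criterion \cite{Led} applies to general
stationary products, but it concerns only the two extreme exponents and gives no
information when the future and the past determine each other. Gaps for an
arbitrary bounded matrix sequence with independent perturbations are proved by
Atnip, Froyland, Gonz\'alez-Tokman and Quas \cite{AFGQ} and by Bednarski, DeWitt
and Quas \cite{BDQ}.

\paragraph{Origin of the methods.}
Our overall scheme is that of \cite{AFGQ}: find one block with a large gap, and
show that little is lost when blocks are multiplied. There the second step
resamples a single matrix and leaves all the others fixed. This is impossible
for band-limited noise, which cannot be changed on one time interval only, and
most of our work goes into replacing that step. Controlling cancellations by
subharmonicity and Cartan's estimate is an idea from the theory of Schr\"odinger
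operators \cite{GS,Bou}. The window in Lemma~\ref{lem:window} is built from the
Dolph--Chebyshev function of van der Maas \cite{vdM}, and
Lemma~\ref{lem:gauss}(b) is the usual second moment argument of signal detection.

\subsection{Main results}
Let $\Lambda_1\ge\dots\ge\Lambda_n$ be the Lyapunov exponents of
$\mathrm dV=D_tV\dd t-\partial Q_tV$. They are shift-invariant random variables,
constant if the noise is ergodic. The next statement collects
Theorems~\ref{th:simple} and~\ref{th:attractor}.

\begin{theorem}[RQF with coloured noise]\label{th:main}
Assume \textup{(S)}, \textup{(D)} and \textup{(R)}. Then
\begin{itemize}
\item $\Lambda_1>\Lambda_2>\dots>\Lambda_n$ almost surely;
\item any two solutions of \eqref{eq:rqf} with deterministic initial values
$X_0\ne\pm Y_0$ satisfy
\[
\lim_{t\to\infty}\frac1t\log\min\big(\dist(X_t,Y_t),\dist(X_t,-Y_t)\big)
=\Lambda_2-\Lambda_1<0\quad\text{almost surely};
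\]
\item the minimal weak point attractor is a pair of antipodal points, and it
attracts each solution almost surely and exponentially fast.
\end{itemize}
\end{theorem}

Section~\ref{sec:periodic} shows that the theorem fails without (S).
Section~\ref{sec:background} sets up the tools, Section~\ref{sec:main} contains
the proofs, and Section~\ref{sec:discussion} lists what remains open.

\section{Periodic Quadratic Form}\label{sec:periodic}
Since both frozen and white noise synchronize \cite{ES}, one might expect every
non-zero $\nu$ to do so. This is false.

\begin{proposition}[Failure of synchronization]\label{prop:periodic}
Let $D=0$ and $\nu=\frac12(\delta_1+\delta_{-1})$. With positive probability
there is $c>0$ such that $|X_t\wedge Y_t|\ge c\,|X_0\wedge Y_0|$ for all pairs of
solutions and all $t$.
\end{proposition}
\begin{proof}
Here $-\dot Q_t=M(t)=M_1\cos t+M_2\sin t$ with independent Gaussian symmetric
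matrices $M_1,M_2$. Let $G_{s,t}$ be the solution matrix of $\dot V=MV$ from time
$s$ to time $t$, so that $X_t=G_{0,t}X_0/|G_{0,t}X_0|$. Put $A=G_{0,\pi}$. Since
$M(t+\pi)=-M(t)^T$, the monodromy is $W=G_{0,2\pi}=(A^T)^{-1}A$. Hence
$W^TAW=A$, and $W$ preserves the quadratic form $A+A^T$. This form is positive
definite when $M_1$ and $M_2$ are small, which has positive probability. In that
case $G_{0,t}$ and its inverse are bounded uniformly in $t$.
\end{proof}

\section{Background on Linear Cocycles and Gaussian Noise}\label{sec:background}
We write $\|\cdot\|$ for the operator norm and $A^T$ for the transpose, without
complex conjugation. Positive constants $c,C$ may change from line to line.

\subsection{The linear lift and its RDS}\label{sec:lift}
A \emph{propagator} is a continuous family $(H_{s,t})_{s,t\in\R}$ of invertible
matrices with $H_{r,t}H_{s,r}=H_{s,t}$. For a locally bounded matrix function $k$,
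possibly complex, define $H^k$ by
\begin{equation}\label{eq:duhamel}
H^k_{s,t}=H_{s,t}+\int_s^tH_{r,t}\,k(r)\,H^k_{s,r}\dd r .
\end{equation}
Equivalently, $H^k_{s,t}=H_{0,t}Y_{s,t}H_{s,0}$, where $Y$ is the propagator of
the ODE $\dot Y=H_{t,0}k(t)H_{0,t}Y$. So $H^k$ is a propagator and
$(H^k)^{k'}=H^{k+k'}$. It depends continuously on $(H,k)$ for locally uniform
convergence, and it is entire in any parameter on which $k$ depends linearly.

For $j\in\mathbb Z$ and $\eps\in(0,1]$ let $N_j(H,\eps)$ be the least integer
$N\ge1$ such that $\|H_{s,t}-I\|\le\eps$ whenever $s,t\in[j-1,j+1]$ and
$|s-t|\le1/N$.

\begin{lemma}[Elementary bounds]\label{lem:elem}\leavevmode
\begin{itemize}
\item[(a)] If $\|H_{r,r'}-I\|\le1$ for all $r,r'\in[s,t]$ with $|r-r'|\le1/N$,
then
\[
\log\|(H^k_{s,t})^{\pm1}\|\le N(t-s)+1+2\textstyle\int_s^t\|k\|.
\]
\item[(b)] $N_j(H^k,\eps)\le N_j(H,\eps/2)+16\eps^{-1}\sup_{[j-1,j+1]}\|k\|$.
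\item[(c)] Let $\gamma\ge0$, $\tau=\int_s^t\gamma\le2$, $\|E\|\le R$ and
$\eta\le1$. If $\|H_{r,r'}-I\|\le\eta$ and $\|k(r)-\gamma(r)E\|\le\eta\gamma(r)$
for $r,r'\in[s,t]$, then $\|H^k_{s,t}-e^{\tau E}\|\le C_R\,\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
On an interval on which $\|H_{r,r'}\|\le2$, Gronwall's lemma gives
$\|H^k\|\le2\exp(2\int\|k\|)$ in both time directions. Multiplying these bounds
gives (a). Inserting them in \eqref{eq:duhamel} gives
$\|H^k-H\|\le4(\int\|k\|)\exp(2\int\|k\|)$ and hence (b). In (c), equation
\eqref{eq:duhamel} reads $H^k_{s,r}=I+\int_s^r\gamma EH^k_{s,\cdot}+O_R(\eta)$,
and Gronwall's lemma applies again.
\end{proof}

For a continuous matrix path $q$ let $q^{(l)}$ be its linear interpolation on
$2^{-l}\mathbb Z$. If the propagators of $\dot V=-\dot q^{(l)}V$ converge locally
uniformly on $\R^2$, call the limit $\mathsf G(q)$. By continuity of
$(H,k)\mapsto H^k$, for every continuous $S$ we then have
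\begin{equation}\label{eq:shift}
\mathsf G\Big(q-\int_0^\cdot S\Big)=\mathsf G(q)^S .
\end{equation}
The well-posedness condition is:
\begin{itemize}
\item[(R)] $\mathsf G(Q)$ exists almost surely, and $N_0(\mathsf G(Q),\eps)$ has
all moments for every $\eps\in(0,1]$.
\end{itemize}
If $\beta$ is $C^1$, then (R) follows from Lemma~\ref{lem:elem}(b) and Fernique's
theorem. For fractional Brownian motion with $\alpha>1/4$, the dyadic
interpolations converge almost surely to a rough path \cite{CQ}. For $\alpha'$
slightly below $\alpha$, its homogeneous $\alpha'$-H\"older norm $W$ on $[-1,1]$
has Gaussian tails \cite[Chapter 15]{FV}. Solutions of linear equations depend
continuously on the rough path, and $\|\mathsf G(Q)_{s,t}-I\|\le CW|t-s|^{\alpha'}$
whenever the right side is at most one \cite[Section 10.7]{FV}. So (R) holds. For
$\alpha=1/2$ the limit is the Stratonovich solution.

From now on we assume (S), (D), (R) and put $G=\mathsf G(Q)^D$. The solution of
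\eqref{eq:rqf} started at $x$ is
\[
\varphi(t,\omega,x)=G_{0,t}x/|G_{0,t}x| .
\]
The law of $G$ is invariant under the shifts $\theta_r:G\mapsto G_{\cdot+r,\cdot+r}$
for dyadic $r$, and by continuity for all $r$. Taking $\omega=G$ makes
$(\theta,\varphi)$ a random dynamical system (RDS). As in \cite{ES}, an invariant
random compact set $A(\omega)$ is a \emph{forward point attractor} if
$\dist(\varphi(t,\omega,x),A(\theta_t\omega))\to0$ almost surely for each $x$. It
is a \emph{weak point attractor} if this holds in probability.

By Lemma~\ref{lem:elem}(b), $N_0(\wedge^mG,\eps)$ has all moments for all $m$ and
$\eps$. Kingman's theorem therefore gives, almost surely and in $L^1$,
\begin{equation}\label{eq:kingman}
\lim_{t\to\infty}\tfrac1t\log\|\wedge^mG_{0,t}\|
=\lim_{t\to\infty}\tfrac1t\log\|\wedge^mG_{-t,0}\|=\Lambda_1+\dots+\Lambda_m .
\end{equation}
If $\Lambda_1>\Lambda_2$, the two-sided multiplicative ergodic theorem
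\cite[Theorem 3.4.11]{Arn} provides a measurable unit vector $a(\omega)$ with
\begin{equation}\label{eq:oseledets}
G_{0,t}a(\omega)\in\R\,a(\theta_t\omega),\qquad
\lim_{t\to\pm\infty}\tfrac1t\log|G_{0,t}a(\omega)|=\Lambda_1 .
\end{equation}

\subsection{Shifts of the noise}
Since $f$ is even, (S) gives $\lambda_0>\sigma>0$ such that $1/f$ is integrable on
$\Sigma=\{\lambda:||\lambda|-\lambda_0|\le\sigma\}$. Call a function $S$ with
values in the real symmetric $n\times n$ matrices \emph{admissible} if it is
continuous and integrable and its Fourier transform $\hat S$ is supported in
$\Sigma$.

\begin{lemma}[Gaussian shifts]\label{lem:gauss}\leavevmode
\begin{itemize}
\item[(a)] If $S_1,\dots,S_p$ are admissible and linearly independent, then
$Q=Q'-\sum_i\zeta_i\int_0^\cdot S_i$, where $\zeta$ is a non-degenerate centred
Gaussian vector independent of $(Q',D)$.
\item[(b)] If $S$ is admissible, the average over $j=0,\dots,p-1$ of the laws of
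$Q-\int_0^\cdot S(r-j)\dd r$ converges in total variation to the law of $Q$ as
$p\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
The Cameron--Martin space of $\beta$ consists of the real functions
$t\mapsto\int\frac{e^{i\lambda t}-1}{i\lambda}u(\lambda)\,\nu(\mathrm d\lambda)$,
with norm $\|u\|_{L^2(\nu)}$. Take $u=\hat S/(2\pi f)$ entrywise, and set $u=0$
outside $\Sigma$ and on a null set carrying the singular part of $\nu$. Since
$\hat S$ is bounded, $\int_0^\cdot S$ lies in the Cameron--Martin space of $Q$. The
scalar product is
$\langle S,S'\rangle=c\int_\Sigma\tr(\hat S\,\overline{\hat S'})f^{-1}\dd\lambda$.
Part (a) is then Gaussian regression on the linear functionals associated with
the $S_i$.

For (b), the $j$-th shifted law has a density $\rho_j$ with respect to the law of
$Q$, and the Cameron--Martin formula gives
$\EE\rho_i\rho_j=\exp\langle S(\cdot-i),S(\cdot-j)\rangle$. This is bounded, and
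by the Riemann--Lebesgue lemma it tends to $1$ as $|i-j|\to\infty$. Hence
$p^{-1}\sum_{j<p}\rho_j\to1$ in $L^2$.
\end{proof}

Let $\phi(t)=\prod_{j\ge1}\frac{\sin u_jt}{u_jt}$, where $u_j=cj^{-21/20}$ and
$\sum u_j=1$. This is the characteristic function of a symmetric law on $[-1,1]$.
So $\phi$ is even and entire of exponential type at most $1$, with $|\phi|\le1$ on
$\R$ and $\phi\ge\cos1>\frac12$ on $[-1,1]$. Counting the factors with
$u_j|t|\ge e$ gives $|\phi(t)|\le C\exp(-c|t|^{20/21})$.

\begin{lemma}[A window with steep edges]\label{lem:window}
For every $\eps\in(0,1]$ there are $b\in(4\pi/\lambda_0)\mathbb N$, $b>1$, and a
continuous real even function $g$ with $\hat g$ supported in $[-\sigma,\sigma]$
such that
\[
|g(t)|\le Ce^{-|t|^{9/10}},\qquad g>0\text{ on }[-b,b],\qquad
\int_{b-\eps}^bg=1,\qquad\int_b^\infty|g|\le\eps .
\]
\end{lemma}
\begin{proof}
The function $g_0(t)=\phi(t/b)\cos\big(\frac\sigma2\sqrt{t^2-b^2}\big)$ is entire
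of type at most $1/b+\sigma/2$. It has the stated decay and is positive on
$[-b,b]$. For large $b$ the Paley--Wiener theorem gives the condition on the
support. Moreover $\int_b^\infty|g_0|\le b\|\phi\|_{L^1}$, while
$\int_{b-\eps}^bg_0\ge\frac\eps4\cosh\big(\frac\sigma2\sqrt{b\eps/2}\big)$. Take
$b$ large and normalize.
\end{proof}

\subsection{Plurisubharmonic functions}
We use the following facts about plurisubharmonic (psh) functions
\cite[Sections 3.2 and 4.1]{Hor}. A sequence of psh functions on $\CC^p$ that is
locally uniformly bounded above either tends locally uniformly to $-\infty$, or
has a subsequence $\psi_l$ converging in $L^1_{\rm loc}$ and almost everywhere to a
psh function $\psi$. In the second case
$\limsup_l\sup_K\psi_l\le\sup_K\psi$ for compact $K$ (Hartogs' lemma). A psh
function is the pointwise limit of its averages over shrinking balls. Hence an
inequality between psh or continuous functions holds everywhere if it holds
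almost everywhere. Finally, a psh function that depends only on the real part of
its argument is convex.

\begin{lemma}[Small values on real points]\label{lem:cartan}
Let $F$ be entire on $\CC^p$ with $|F(\xi)|\le1$ for $|\xi|\le40$ and
$\max_{|\xi|\le2}|F|\ge e^{-A}$, where $A>0$. Then for $y>0$ the set
$\{\xi\in\R^p:|\xi|\le1,\ |F(\xi)|<e^{-y}\}$ has measure at most $Ce^{-cy/A}$,
with $c,C$ depending only on $p$.
\end{lemma}
\begin{proof}
Cartan's estimate \cite[Lecture 11]{Lev} says the following. Let $F_1$ be
holomorphic with $|F_1|\le1$ on $|z-z_0|\le6r$ and $|F_1(z_0)|\ge e^{-A}$. Then
$\{|z-z_0|\le r:|F_1|<e^{-y}\}$ is covered by discs whose radii sum to at most
$Cre^{-y/A}$.

Let the maximum be attained at $u+iv$ with $u,v$ real. The estimate for
$z\mapsto F(u+zv)$, with $z_0=i$ and $r=2$, gives a real point $u'$ with
$|u'|\le4$ and $|F(u')|\ge e^{-CA}$. Now apply it to $z\mapsto F(u'+ze)$, with
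$z_0=0$ and $r=5$, for each real unit vector $e$, and integrate in polar
coordinates about $u'$.
\end{proof}

\section{Main Results}\label{sec:main}
We first show that the norm of each exterior power of $G$ is almost
multiplicative (Section~\ref{sec:cancel}). From this we deduce simplicity of the
spectrum (Section~\ref{sec:lyap}), and then describe the attractor
(Section~\ref{sec:attr}).

Fix $m\in\{1,\dots,n-1\}$ and let $H=\wedge^mG$, a propagator of size
$d=\binom nm$. For an $n\times n$ matrix $S$ define $S^\wedge$ by
$\wedge^me^{tS}=e^{tS^\wedge}$. The map $S\mapsto S^\wedge$ is linear and
injective, and commutes with transposition. The eigenvalues of $S^\wedge$ are the
sums of $m$ eigenvalues of $S$ with distinct indices. By \eqref{eq:shift},
replacing $Q$ by $Q-\int_0^\cdot S$ replaces $H$ by $H^{S^\wedge}$. We call
$S^\wedge$ admissible if $S$ is.

\subsection{Control of cancellations}\label{sec:cancel}
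For a propagator $U$ and $s\le r\le t$ define the \emph{defect}
\[
\Delta_U(s,r,t)=\log\frac{\|U_{r,t}\|\,\|U_{s,r}\|}{\|U_{s,t}\|}\ge0 .
\]

\begin{theorem}[Uniform bound on the defect]\label{th:defect}
There is $C$ with the following property. Let $K\ge1$ and let $k$ be a
deterministic continuous $d\times d$ matrix function with $\sup\|k\|\le K$. Then
for all integers $s\le r\le t$, all unit vectors $w$ and all $y>0$,
\[
\PP\big(\Delta_{H^k}(s,r,t)>y\big)\le\Big(\frac{CK^{30}}y\Big)^{32},\qquad
\PP\Big(\log\frac{\|H^k_{s,t}\|}{|H^k_{s,t}w|}>y\Big)
\le\Big(\frac{CK^{30}}y\Big)^{32}.
\]
\end{theorem}

To prove this we add to the noise a wave packet of large amplitude $Z$, centred
at $r$ and depending on a complex parameter $\xi$. Its tails change the propagator
at all times. However, the growth in $\xi$ that they cause has an exponent much
smaller than $Z$, and Lemma~\ref{lem:align} shows that they then cannot cancel the
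effect of the centre. So the defect is $O(Z)$ for one value of $\xi$, and
Lemma~\ref{lem:cartan} gives a bound for most real values. We need three lemmas.

Let $\V$ be the space of pairs $\xi=(\xi_1,\xi_2)=(S_1^\wedge,S_2^\wedge)$ with
$S_1,S_2$ complex symmetric. We give it the Hilbert--Schmidt norm
$|\xi|^2=\|\xi_1\|_{HS}^2+\|\xi_2\|_{HS}^2$, and write $\V_\R$ for the real pairs
and $\B(r)$ for the closed ball of radius $r$ about $0$. Put
\[
E_\xi(t)=\xi_1\cos\lambda_0t+\xi_2\sin\lambda_0t,\qquad\text{so that}\quad
\|E_\xi\|\le|\xi|,\quad\|\dot E_\xi\|\le\lambda_0|\xi| .
\]
Let $S_*=\diag(n-1,n-3,\dots,1-n)$. Define $J$ by $Je_i=e_{n+1-i}$ and
$Je_{n+1-i}=-e_i$ for $i\le n/2$, and $Je_{(n+1)/2}=0$ if $n$ is odd. Then $JS_*$
is symmetric, and $e^{uJ/2}S_*e^{-uJ/2}=S_*\cos u+JS_*\sin u$. Let $\xi^*$ be the
positive multiple of $(S_*^\wedge,(JS_*)^\wedge)$ of norm one. With the orthogonal
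matrices $O_t=\wedge^me^{\lambda_0tJ/2}$, which have period $4\pi/\lambda_0$, we get
\[
E_{\xi^*}(t)=O_t\,\xi_1^*\,O_t^T .
\]
The largest eigenvalue of the diagonal matrix $\xi_1^*$ is positive and simple,
with eigenvector $e_*=e_1\wedge\dots\wedge e_m$. For $V\in\CC^d$ write
$V_*=e_*^TV$, and let $\cone_r=\{V:|V-V_*e_*|\le r|V_*|\}$.

\begin{lemma}[Rotating cone]\label{lem:cone}
There are $\eps_0,c_0\in(0,1)$ such that the following hold for all $\xi$ in the
ball $\B_*=\{|\xi-\xi^*|<\eps_0\}$.
\begin{itemize}
\item[(a)] $\xi_1$ has a unique eigenvalue of maximal real part. It is simple, has
positive real part, and its eigenvectors lie in $\cone_{1/8}$. Also
$O_t\cone_{1/4}\subset\cone_{1/2}$ for $|t|\le\eps_0$.
\item[(b)] Let $0<t-s\le\eps_0$, and let $U$ be a propagator with
$\|U_{r,r'}-I\|\le\eps_0$ for $r,r'\in[s,t]$. Let $\gamma\ge0$ with
$\int_s^t\gamma\in[1,2]$. Then $T=O_t^TU^{\gamma E_\xi}_{s,t}O_s$ maps
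$\cone_{1/2}$ into itself, and for $V\in\cone_{1/2}$
\[
|(TV)_*|\ge|V_*|,\qquad|(TV)_*|^2\ge e^{c_0}\|\wedge^2T\|\,|V_*|^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds by continuity. For $T=e^{\tau\xi_1^*}$ with $\tau\in[1,2]$ and small
$c_0$, the three assertions in (b) hold strictly on the unit vectors of
$\cone_{1/2}$. By compactness they hold on a neighbourhood of this family. By
Lemma~\ref{lem:elem}(c) with $E=E_{\xi^*}(s)$, the matrix $T$ lies in that
neighbourhood when $\eps_0$ is small.
\end{proof}

The next lemma is the core of the proof. An initial vector that depends on $\xi$
could be chosen to avoid the most expanded direction. The lemma excludes this
when the vector grows slowly in $\xi$.

\begin{lemma}[Alignment]\label{lem:align}
There is $\delta\in(0,1/40]$ with the following property. Let $Z\ge1/\delta$ be an
integer. Let $T_1,\dots,T_Z:\V\to\CC^{d\times d}$ and $v:\V\to\CC^d$ be entire, with
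$M=\max_{\B(1)}|v|>0$ and
\[
\|T_j(\xi)-e^{\xi_1}\|\le\delta,\qquad|v(\xi)|\le e^{\delta Z}M
\qquad\text{on }\B(1/\delta).
\]
Then $V=T_Z\cdots T_1v$ satisfies $V(\xi)\in\cone_{1/4}$ and $|V(\xi)|\ge M$ on at
least three quarters of the volume of $\B_*$.
\end{lemma}
\begin{proof}
Suppose not, and take counterexamples indexed by $l$, with $\delta_l\to0$,
$Z_l\ge1/\delta_l$ and $M=1$. Write $V_j=T_j\cdots T_1v$ and
\[
\psi_l^s=Z_l^{-1}\log|V_{\lfloor sZ_l\rfloor}|,\qquad s\in[0,1].
\]
These functions are psh.

\emph{Step 1: passing to the limit.}
We have $\psi^0_l\le\delta_l$ on $\B(1/\delta_l)$ and $\max_{\B(1)}\psi_l^0=0$. So
a subsequence converges to a psh function $\psi^0\le0$. By Hartogs' lemma $\psi^0$
vanishes somewhere, hence everywhere by the maximum principle. Also
$|\psi_l^s-\psi_l^0|\le s|\xi|+o(1)$ off the zeros of $v$, uniformly on bounded
sets. Along a further subsequence we may thus assume that, almost everywhere,
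$\psi^0_l\to0$ and $\psi_l^{1/p}\to\psi^{1/p}$ for every integer $p\ge1$. Here
$\psi^{1/p}$ is psh and $|\psi^{1/p}(\xi)|\le|\xi|/p$.

\emph{Step 2: the initial growth rate is the real part of an eigenvalue.}
Let $\mu_1(\xi)\ge\dots\ge\mu_d(\xi)$ be the real parts of the eigenvalues of
$\xi_1$, and let $\mathcal O\subset\V$ be the open set where they are distinct. It
has full measure. Indeed, $\xi_1$ has distinct eigenvalues off a proper algebraic
subset, and then $e^{iu}\xi\in\mathcal O$ for all but finitely many
$u\in[0,2\pi]$.

Fix $\xi\in\mathcal O$ at which the convergences of Step 1 hold. Use coordinates
$V^1,\dots,V^d$ in an ordered eigenbasis of $\xi_1$, with the maximum norm
$|\cdot|_\infty$. Let $i=i(j)$ be the least index with $|V_j^i|=|V_j|_\infty$. As
$l\to\infty$, uniformly in $j$,
\[
|V^i_{j+1}|=(e^{\mu_i}+o(1))|V_j|_\infty,\qquad
|V^{i'}_{j+1}|\le(e^{\mu_{i'}}+o(1))|V_j|_\infty\quad(i'>i).
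\]
So for large $l$ the index $i(j)$ is non-increasing in $j$. At the fewer than $d$
steps where it changes, $\log|V_j|_\infty$ changes by $O(1)$. At all other steps
it changes by $\mu_{i(j)}+o(1)$. Hence every subsequential limit of
$s\mapsto\psi_l^s(\xi)$ is convex and piecewise linear, vanishes at $0$, and has
slopes among the $\mu_i(\xi)$. Consequently $p\,\psi^{1/p}(\xi)$ is non-increasing
in $p$, and eventually equals one of the $\mu_i(\xi)$.

The monotonicity extends to every $\xi$. So $\chi=\lim_pp\,\psi^{1/p}$ is psh and
satisfies
\[
-|\xi|\le\chi\le\mu_1\ \text{ everywhere},\qquad
\chi\in\{\mu_1,\dots,\mu_d\}\ \text{ almost everywhere}.
\]

\emph{Step 3: it is the largest one.}
The $\mu_i$ are pluriharmonic on $\mathcal O$. On a connected component of
$\mathcal O$, let $i$ be the least index such that $\chi=\mu_i$ on a set of
positive measure. Then $\chi\le\mu_i$ on the component, and $\chi=\mu_i$ there by
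the maximum principle.

Consider the psh function $\kappa(z)=\chi(\diag(z)^\wedge,\xi_2^*)$ on $\CC^n$. For
almost every $z$ the argument lies in $\mathcal O$. Adding a purely imaginary
vector to $z$, or conjugating $\diag(z)$ by an element of the connected group
$SO(n)$, changes neither the $\mu_i$ nor the component of $\mathcal O$. Such
conjugations realize every permutation of $z$. Hence $\kappa$ is invariant under
imaginary translations and permutations, almost everywhere and so everywhere.

Thus $\kappa$ is a symmetric convex function of $x=\operatorname{Re}z$. On some
open set it equals $\sum_{i\in A}x_i$ for one set $A$ of $m$ indices. By convexity
it dominates this linear function everywhere, and by symmetry it dominates it for
every such $A$. Therefore $\kappa=\mu_1$, and in particular
$\chi(\xi^*)=\mu_1(\xi^*)$. By Lemma~\ref{lem:cone}(a), $\mu_1$ is pluriharmonic on
$\B_*$. The maximum principle gives $\chi=\mu_1$ on $\B_*$.

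\emph{Step 4: conclusion.}
For almost every $\xi\in\B_*$, all the limits in Step 2 now have initial slope
$\mu_1$. So $\psi^1_l(\xi)\to\mu_1(\xi)>0$, and for large $l$ we have $i(j)=1$
whenever $j\ge Z_l/2$. For these $j$ the ratio
$q_j=\max_{i>1}|V_j^i|/|V_j^1|\le1$ satisfies
$q_{j+1}\le e^{\mu_2-\mu_1}q_j+o(1)$. Hence the direction of $V_{Z_l}$ converges to
the top eigenline, which lies in $\cone_{1/8}$. So almost every $\xi\in\B_*$ has
both required properties for all large $l$. By dominated convergence this
contradicts the choice of the sequence.
\end{proof}

With $\delta$ fixed, choose $\eps\le\min(\eps_0,\delta^2/8)$ so small that
Lemma~\ref{lem:elem}(c), with $R=1/\delta$ and $\eta=\eps(1+\lambda_0/\delta)$,
applies and gives an error at most $\delta$. Take $g$ and $b$ from
Lemma~\ref{lem:window}, and put
\[
b'=b-\eps,\qquad h_\xi=gE_\xi .
\]
Then $h_\xi$ is admissible for $\xi\in\V_\R$. Also $E_\xi(\pm b)=\xi_1$ and
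$O_{\pm b}=I$. For large $y$ introduce the scales
\[
N=\lceil2y^{1/20}\rceil,\qquad\ell=\lceil y^{3/4}\rceil,\qquad
Z=\lceil y^{9/10}\rceil,\qquad L=\lceil y^{3/2}\rceil .
\]
Given integers $s\le-\ell$ and $t\ge\ell$, call a propagator $U$ \emph{good} if
\begin{itemize}
\item[(G1)] $N_j(U,\eps)\le(y+|j|)^{1/30}$ for all $j\in\mathbb Z$;
\item[(G2)] $\Delta_U(s,i,j)\le|i|^{3/4}$ for all integers $s\le i\le j\le-L$, and
$\Delta_U(j,i,t)\le i^{3/4}$ for all integers $L\le j\le i\le t$.
\end{itemize}
Note that (G1) implies $N_j(U,\eps)\le N$ for $|j|\le L$.

\begin{lemma}[Most packets give a small defect]\label{lem:packet}
For all sufficiently large $y$, uniformly in $s\le-\ell$, $t\ge\ell$ and good $U$,
the set of $\zeta\in\V_\R$ with
\[
|\zeta|\le Z\quad\text{and}\quad\Delta_{U^{h_\zeta}}(s,0,t)>y
\]
has measure at most $\exp(-y^{1/20})$. If $s=-\ell$, the same holds with
$\log(\|U^{h_\zeta}_{s,t}\|/|U^{h_\zeta}_{s,t}w|)$ in place of the defect, for each
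unit vector $w$.
\end{lemma}
\begin{proof}
Abbreviate $U^\xi=U^{Zh_\xi}$ for $\xi\in\V$, and set
\[
F_-(\xi)=U^\xi_{s,-b},\qquad F_+(\xi)=(U^\xi_{b,t})^T,\qquad
M_\pm=\max_{\B(1)}\|F_\pm\| .
\]

\emph{Step 1: the outer factors grow slowly.} We claim that
\begin{equation}\label{eq:slow}
\|F_\pm\|\le e^{\delta Z}M_\pm\quad\text{on }\B(1/\delta).
\end{equation}
We treat $F_-$. The case of $F_+$ follows on replacing $U_{r,r'}$ by
$(U_{-r',-r})^T$ and $\xi_2$ by $-\xi_2$. Let $\varrho=\exp(\ell^{9/10}/2)$. By the
decay of $g$, for large $y$,
\begin{equation}\label{eq:tail}
\int_{|r|\ge\ell}\|Zh_\xi(r)\|\,e^{2|r|^{3/4}}\dd r\le1\qquad(|\xi|\le\varrho).
\end{equation}
For real $s\le r\le r'\le-L$, rounding $r$ and $r'$ down to integers changes
$\Delta_U(s,r,r')$ by at most $C|r|^{1/30}$, by (G1) and
Lemma~\ref{lem:elem}(a). So (G2) gives $\Delta_U(s,r,r')\le2|r|^{3/4}$.

Put $s'=\max(s,-L)$. Iterating \eqref{eq:duhamel} with $k=Zh_\xi$ gives
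\[
U^\xi_{s,s'}=\sum_{p\ge0}\ \int_{s<r_1<\dots<r_p<s'}
U_{r_p,s'}k(r_p)\cdots U_{r_1,r_2}k(r_1)U_{s,r_1}\dd r_1\cdots\mathrm dr_p .
\]
With $r_{p+1}=s'$, the product of the norms of the factors $U$ equals
$\|U_{s,s'}\|\prod_{i=1}^pe^{\Delta_U(s,r_i,r_{i+1})}$. Hence \eqref{eq:tail} yields
$\|U^\xi_{s,s'}\|\le e\|U_{s,s'}\|$ on $\B(\varrho)$. Let $F(\xi)=U^\xi_{s,-\ell}$.
Using Lemma~\ref{lem:elem}(a) twice on $[s',-\ell]$, we obtain
\[
\|F(\xi)\|\le e^{NL+4}\|U_{s,s'}\|\le e^{2NL+5}\|F(0)\|\qquad(|\xi|\le\varrho).
\]
By Hadamard's three circles theorem, $u(r)=\log\max_{\B(r)}\|F\|$ is convex in
$\log r$. Therefore
\[
u(1/\delta)-u(1)\le\frac{\log(1/\delta)}{\log\varrho}\,(2NL+5)=O(y^{7/8})=o(Z).
\]
Finally $F_-=U^\xi_{-\ell,-b}F$. On $\B(1/\delta)$, Lemma~\ref{lem:elem}(a) and
$\int_b^\infty|g|\le\eps$ give
\begin{equation}\label{eq:near}
\log\|(U^\xi_{-\ell,-b})^{\pm1}\|\le N\ell+1+2Z\eps/\delta\le\delta Z/4+o(Z).
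\end{equation}
The last two displays prove \eqref{eq:slow}.

\emph{Step 2: one parameter without cancellation.}
Choose unit vectors $w_\pm$ such that $v_\pm=F_\pm w_\pm$ satisfy
$\max_{\B(1)}|v_\pm|=M_\pm$. Split each of the edges $[-b,-b']$ and $[b',b]$ into
$Z$ intervals on which $Zg$ has integral one. Their lengths are $O(1/Z)$, hence
less than $1/N$. On $\B(1/\delta)$ the propagator $U^\xi$ over each of them is
within $\delta$ of $e^{\xi_1}$, by the choice of $\eps$. So is its transpose,
because $\xi_1$ is symmetric. Lemma~\ref{lem:align} applies at both edges, and the
two resulting sets intersect. Hence there is $\xi\in\B_*\subset\B(2)$ for which
\[
V_-=U^\xi_{s,-b'}w_-,\qquad V_+=(U^\xi_{b',t})^Tw_+
\]
lie in $\cone_{1/4}$ and satisfy $|V_\pm|\ge M_\pm$. By Lemma~\ref{lem:cone}(a), the
vectors $W_\pm=O_{\pm b'}^TV_\pm$ lie in $\cone_{1/2}$.

Split $[-b',b']$ into intervals on which $Zg$ has integral in $[1,2]$. Their
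lengths are again $O(1/Z)$, so Lemma~\ref{lem:cone}(b) applies to each. It shows
that $W=O_{b'}^TU^\xi_{-b',b'}V_-$ lies in $\cone_{1/2}$ and that
$|W_*|\ge|(W_-)_*|$. So the entire function $\Phi(\xi)=w_+^TU^\xi_{s,t}w_-$
satisfies, at this $\xi$,
\[
|\Phi(\xi)|=|W_+^TW|\ge\tfrac34|(W_+)_*|\,|(W_-)_*|\ge\tfrac12M_+M_- .
\]

\emph{Step 3: most real parameters.}
By \eqref{eq:slow} and Lemma~\ref{lem:elem}(a) on $[-b,0]$ and $[0,b]$,
\[
|\Phi(\xi)|\le|U^\xi_{s,t}w_-|\le\|U^\xi_{s,t}\|\le\|U^\xi_{0,t}\|\,\|U^\xi_{s,0}\|
\le e^{CZ}M_+M_-\quad\text{on }\B(40).
\]
Wherever the defect exceeds $y$ in this ball, $\Phi/(e^{CZ}M_+M_-)$ has modulus
less than $e^{-y}$. Apply Lemma~\ref{lem:cartan} with $A=CZ+1$ and substitute
$\zeta=Z\xi$. The measure in question is at most $CZ^{\dim\V}e^{-cy/Z}$, which is
less than $\exp(-y^{1/20})$ for large $y$.

If $s=-\ell$ and $w$ is given, take $w_-=w$ and redefine
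$M_-=\max_{\B(1)}|F_-w|$. Then \eqref{eq:slow} for $F_-$ follows directly from
\eqref{eq:near}, and Steps 2 and 3 give the second assertion.
\end{proof}

Condition (G2) only excludes defects larger than $L^{3/4}\ge y^{9/8}$, while the
conclusion concerns defects of size $y$. This gain closes the argument.

\begin{proof}[Proof of Theorem~\ref{th:defect}]
Fix $K$ and an integer $T$. Let $p(y)$ be the supremum of
$\PP(\Delta_{H^k}(s,r,t)>y)$ over all $k$ with $\sup\|k\|\le K$ and all integer
triples with $t-s\le T$. By Lemma~\ref{lem:elem}(a) and the moment bounds on
$N_j(H,\eps)$, the number $\Xi=\sup_{y>0}y^{32}p(y)$ is finite. The constants below
do not depend on $K$ or $T$.

By stationarity we may take $r=0$, after translating $k$. Put $U=H^k$ and let
$y\ge y_0:=C_0K^{30}$, with $C_0$ large.

\emph{Step 1: $U$ is usually good.}
By Lemma~\ref{lem:elem}(b), the probability that (G1) fails is at most
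\[
\sum_j\PP\big(N_0(H,\eps/2)>\tfrac12(y+|j|)^{1/30}\big)\le Cy^{-32}.
\]
If (G1) holds and $s>-\ell$ or $t<\ell$, then $\Delta_U(s,0,t)\le2(N\ell+1)<y$. So
assume $s\le-\ell$ and $t\ge\ell$. The probability that (G2) fails is at most
\[
2\sum_{i\ge L}i\,p(i^{3/4})\le C\,\Xi\,L^{-22}\le C\,\Xi\,y^{-33}.
\]

\emph{Step 2: conditioning.}
By Lemma~\ref{lem:gauss}(a) and \eqref{eq:shift}, $U=(U')^{h_\zeta}$. Here $\zeta$
is a Gaussian vector in $\V_\R$ with a fixed bounded density, independent of $U'$.
Condition on $U'$, and consider the set of $\zeta$ with $|\zeta|\le Z/2$ for which
$(U')^{h_\zeta}$ is good and has defect above $y$. If this set contains a point
$\zeta_0$, apply Lemma~\ref{lem:packet} to $(U')^{h_{\zeta_0}}$. Since the set lies
within distance $Z$ of $\zeta_0$, its measure is at most $\exp(-y^{1/20})$.
Together with Step 1 and the Gaussian tail of $|\zeta|$, this gives
\begin{equation}\label{eq:recursion}
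p(y)\le Cy^{-32}+C\,\Xi\,y^{-33}\qquad(y\ge y_0).
\end{equation}

\emph{Step 3: conclusion.}
It follows that $\Xi\le\max(y_0^{32},\,C+C\Xi/y_0)$. For large $C_0$ this forces
$\Xi\le y_0^{32}$. As $T$ was arbitrary, the first estimate is proved.

For the second estimate, translate so that $s=-\ell$. If $t<\ell$, then under (G1)
the logarithm is at most $2(2N\ell+1)<y$. Otherwise repeat Steps 1 and 2 with the
second assertion of Lemma~\ref{lem:packet}. The probability is then bounded by
the right side of \eqref{eq:recursion}.
\end{proof}

\subsection{Lyapunov exponents}\label{sec:lyap}
\begin{theorem}[Simple spectrum]\label{th:simple}
Almost surely $\Lambda_1>\dots>\Lambda_n$. Moreover, for every $m\le n$ and every
fixed non-zero $w\in\wedge^m\R^n$, almost surely
\begin{equation}\label{eq:vector}
\lim_{t\to\infty}\tfrac1t\log|(\wedge^mG_{0,t})w|=\Lambda_1+\dots+\Lambda_m .
\end{equation}
\end{theorem}
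\begin{proof}
For $m=n$, \eqref{eq:vector} is contained in \eqref{eq:kingman}. Let $m<n$ and
$H=\wedge^mG$. The second estimate of Theorem~\ref{th:defect}, with $k=0$ and
$y=\sqrt t$, and the Borel--Cantelli lemma give \eqref{eq:vector} along the
integers. It extends to real $t$ because $N_j(H,\eps)=o(j)$ almost surely.

For an invertible matrix $A$ let $\gap A=2\log\|A\|-\log\|\wedge^2A\|\ge0$, the
logarithm of the ratio of its two largest singular values. By \eqref{eq:kingman},
$t^{-1}\gap H_{0,t}\to\Lambda_m-\Lambda_{m+1}$ in $L^1$. Since $\|\wedge^2\cdot\|$ is
submultiplicative, every propagator satisfies
\begin{equation}\label{eq:super}
\gap U_{s,t}\ge\gap U_{s,r}+\gap U_{r,t}-2\Delta_U(s,r,t).
\end{equation}

\emph{Step 1: a shift that creates a gap.}
For a large integer $K$ put $R=K^{30}$ and $k(t)=K\phi(t/R)E_{\xi^*}(t)$. Then $k$
is admissible and $\sup\|k\|\le K$. Split $[0,R]$ into intervals on which
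$K\phi(\cdot/R)$ has integral in $[1,2]$. There are at least $KR/4$ of them, each
of length at most $4/K$.

The event $\max_{0\le j\le R}N_j(H,\eps)\le K/4$ has probability tending to one as
$K\to\infty$, since $N_0(H,\eps)$ has all moments. On this event
Lemma~\ref{lem:cone}(b) applies to every interval. Following the vector $e_*$
through the product gives $\gap H^k_{0,R}\ge c_0K^{31}/4$. For integers $s\le0$ and
$t\ge R$, \eqref{eq:super} gives
\[
\gap H^k_{s,t}\ge\gap H^k_{0,R}-2\Delta_{H^k}(0,R,t)-2\Delta_{H^k}(s,0,t).
\]
By Theorem~\ref{th:defect} the two defects are of order $K^{30}$ in probability.
So for any $y,\eta>0$ there is $K$ such that
\begin{equation}\label{eq:planted}
\PP(\gap H^k_{s,t}\ge y)\ge1-\eta\qquad\text{for all integers }s\le0,\ t\ge R .
\end{equation}

\emph{Step 2: removing the shift.}
Keep this $K$. By stationarity and \eqref{eq:planted},
$\PP(\gap H^{k(\cdot-j)}_{0,T}\ge y)\ge1-\eta$ for all integers $0\le j\le T-R$.
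Average over $j$ and let $T\to\infty$. Lemma~\ref{lem:gauss}(b) and the
independence of $D$ give $\liminf_T\PP(\gap H_{0,T}\ge y)\ge1-\eta$. Thus
$\gap H_{0,T}\to\infty$ in probability along the integers.

\emph{Step 3: linear growth.}
By Theorem~\ref{th:defect}, $\EE\Delta_H(s,r,t)\le C$ for all integer triples.
Iterating \eqref{eq:super} gives
\[
\gap H_{0,pT}\ge\sum_{j=0}^{p-1}\Big(\gap H_{jT,(j+1)T}
-2\Delta_H\big(0,jT,(j+1)T\big)\Big).
\]
Integrate over the shift-invariant event $\Omega_0=\{\Lambda_m=\Lambda_{m+1}\}$,
divide by $p$ and let $p\to\infty$. We obtain
$\EE[\mathbf 1_{\Omega_0}\gap H_{0,T}]\le2C$ for every $T$. By Step 2 this forces
$\PP(\Omega_0)=0$.
\end{proof}

\subsection{Random attractors}\label{sec:attr}
Since $\Lambda_1>\Lambda_2$, the vector $a(\omega)$ in \eqref{eq:oseledets} exists
almost surely. Let $\bar\rho$ be the uniform probability measure on $\Sph$.

\begin{theorem}[Two poles and the exact rate]\label{th:attractor}
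Let $A(\omega)=\{a(\omega),-a(\omega)\}$.
\begin{itemize}
\item[(a)] For all $x\ne\pm x'$ in $\Sph$, almost surely
\[
\lim_{t\to\infty}\tfrac1t\log\min_\pm
\dist\big(\varphi(t,\omega,x),\pm\varphi(t,\omega,x')\big)=\Lambda_2-\Lambda_1 .
\]
\item[(b)] $A$ is a forward point attractor. For every $x$, almost surely
\[
\limsup_{t\to\infty}\tfrac1t\log\dist\big(\varphi(t,\omega,x),A(\theta_t\omega)\big)
\le\Lambda_2-\Lambda_1 .
\]
\item[(c)] Almost surely, the image of $\bar\rho$ under
$\varphi(t,\theta_{-t}\omega,\cdot)$ converges weakly to
$\mu_\omega=\frac12\delta_{a(\omega)}+\frac12\delta_{-a(\omega)}$. The set $A$ is
measurable with respect to the past, and it is almost surely contained in any
given weak point attractor.
\item[(d)] If $D=0$, then $\EE\mu_\omega=\bar\rho$, and
$\EE F(\varphi(t,\cdot,x))\to\int F\dd\bar\rho$ for every $x$ and every even
continuous $F$.
\end{itemize}
\end{theorem}
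\begin{proof}
For unit vectors $u,v$, the distance $\min_\pm\dist(u,\pm v)$ lies between
$|u\wedge v|$ and $\frac\pi2|u\wedge v|$. For an invertible matrix $W$ and unit
vectors $x,x'$,
\begin{equation}\label{eq:angle}
\Big|\frac{Wx}{|Wx|}\wedge\frac{Wx'}{|Wx'|}\Big|
=\frac{|(\wedge^2W)(x\wedge x')|}{|Wx|\,|Wx'|}\le\frac{\|\wedge^2W\|}{|Wx|\,|Wx'|}.
\end{equation}

\emph{Step 1: forward convergence.}
Take $W=G_{0,t}$. The identity in \eqref{eq:angle}, together with
\eqref{eq:vector} for $m=1,2$, proves (a). The inequality with $x'=a(\omega)$,
together with \eqref{eq:kingman}, \eqref{eq:oseledets} and \eqref{eq:vector},
proves (b).

\emph{Step 2: sample measures.}
Take $W=G_{-t,0}$ and $x'=a(\theta_{-t}\omega)$. Then $Wx'$ is parallel to
$a(\omega)$, and $|Wx'|=|G_{0,-t}a(\omega)|^{-1}=e^{\Lambda_1t+o(t)}$. The set of
$x$ with $|Wx|<\|W\|/t$ lies in a band of width $O(1/t)$ around an equator. Outside
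this set, \eqref{eq:angle} is at most $e^{(\Lambda_2-\Lambda_1)t+o(t)}$. So the
image of $\bar\rho$ concentrates on $A(\omega)$. It is invariant under
$x\mapsto-x$, and therefore converges to $\mu_\omega$. In particular $A(\omega)$ is
determined by $(G_{-t,0})_{t\ge0}$.

If $\tilde A$ is a weak point attractor, then
$\EE\dist(\varphi(t,\theta_{-t}\omega,x),\tilde A(\omega))\to0$ for each $x$.
Integrating against $\bar\rho$ gives
$\EE\int\dist(\cdot,\tilde A(\omega))\dd\mu_\omega=0$. Hence $A\subset\tilde A$
almost surely, which completes (c).

\emph{Step 3: isotropy.}
If $D=0$, the law of $G$ is invariant under orthogonal conjugation. So
$\EE\mu_\omega$ is rotation invariant and equals $\bar\rho$. The last assertion
follows from (b) and stationarity.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}
\subsection{The spectral condition}
Spread the two atoms in Proposition~\ref{prop:periodic} uniformly over intervals,
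however short. Then (S) holds, and synchronization becomes almost sure. Condition
(S) is nevertheless not necessary, as the frozen case $\nu=\delta_0$ shows. We do
not know whether the RQF synchronizes for every non-atomic $\nu$. Our proof needs
Cameron--Martin directions that decay in time, and so it does not cover singular
continuous spectral measures.

\subsection{Rates and the one-point motion}
The constant $\delta$ in Lemma~\ref{lem:align} comes from compactness, so we obtain
no explicit lower bound on $\Lambda_1-\Lambda_2$. It would be interesting to know
how the gap depends on the position and width of the frequency band. For white
noise and $D=0$ the one-point motion is a Brownian motion \cite[Theorem 4.3]{ES}.
For coloured noise, Theorem~\ref{th:attractor}(d) shows that the axis through $X_t$
becomes uniformly distributed. We have not proved that the law of $X_t$ itself
does.

\begin{thebibliography}{99}\small
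\bibitem{ABG} A.~Agazzi, G.~Bruno, E.~Mosig Garc\'ia, S.~Saviozzi, M.~Romito,
Stochastic scaling limits and synchronization by noise in deep transformer models,
arXiv:2604.26898.
\bibitem{Arn} L.~Arnold, \emph{Random Dynamical Systems}, Springer, 1998.
\bibitem{AFGQ} J.~Atnip, G.~Froyland, C.~Gonz\'alez-Tokman, A.~Quas, Universal gap
growth for Lyapunov exponents of perturbed matrix products, arXiv:2312.03181.
\bibitem{AV} A.~Avila, M.~Viana, Simplicity of Lyapunov spectra: a sufficient
criterion, \emph{Port. Math.} 64 (2007).
\bibitem{BDQ} S.~Bednarski, J.~DeWitt, A.~Quas, Effective gaps between singular
values of non-stationary matrix products subject to non-degenerate noise,
arXiv:2507.04058.
\bibitem{BG} A.~Blessing, M.~Ghani Varzaneh, Synchronization by noise for
stochastic differential equations driven by fractional Brownian motion,
arXiv:2603.12774.
\bibitem{Bou} J.~Bourgain, An approach to Wegner's estimate using subharmonicity,
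\emph{J. Stat. Phys.} 134 (2009).
\bibitem{CQ} L.~Coutin, Z.~Qian, Stochastic analysis, rough path analysis and
fractional Brownian motions, \emph{Probab. Theory Related Fields} 122 (2002).
\bibitem{CGS} M.~Cranston, B.~Gess, M.~Scheutzow, Weak synchronization for
isotropic flows, \emph{Discrete Contin. Dyn. Syst. B} 21 (2016).
\bibitem{ES} M.~Engel, A.~Shalova, Random Quadratic Form on a sphere:
synchronization by common noise, arXiv:2603.06187.
\bibitem{FS} L.~Fedorov, M.~E.~Sander, R.~Elie, P.~Marion, M.~Lauri\`ere,
Clustering in deep stochastic transformers, arXiv:2601.21942.
\bibitem{FV} P.~Friz, N.~Victoir, \emph{Multidimensional Stochastic Processes as
Rough Paths}, Cambridge University Press, 2010.
\bibitem{GM} I.~Ya.~Gol'dsheid, G.~A.~Margulis, Lyapunov indices of a product of
random matrices, \emph{Russian Math. Surveys} 44 (1989).
\bibitem{GS} M.~Goldstein, W.~Schlag, H\"older continuity of the integrated density
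of states for quasi-periodic Schr\"odinger equations and averages of shifts of
subharmonic functions, \emph{Ann. of Math.} 154 (2001).
\bibitem{GR} Y.~Guivarc'h, A.~Raugi, Fronti\`ere de Furstenberg, propri\'et\'es de
contraction et th\'eor\`emes de convergence, \emph{Z. Wahrsch. Verw. Gebiete} 69
(1985).
\bibitem{Hor} L.~H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, 1994.
\bibitem{Led} F.~Ledrappier, Positivity of the exponent for stationary sequences of
matrices, in \emph{Lyapunov Exponents}, Lecture Notes in Math. 1186, Springer, 1986.
\bibitem{Lev} B.~Ya.~Levin, \emph{Lectures on Entire Functions}, Amer. Math. Soc.,
1996.
\bibitem{vdM} G.~J.~van der Maas, A simplified calculation for Dolph--Tchebycheff
arrays, \emph{J. Appl. Phys.} 25 (1954).
\bibitem{NRW} J.~R.~Norris, L.~C.~G.~Rogers, D.~Williams, Brownian motions of
ellipsoids, \emph{Trans. Amer. Math. Soc.} 294 (1986).
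\bibitem{Rai} O.~Raimond, Flots browniens isotropes sur la sph\`ere,
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35 (1999).
\bibitem{Sha} A.~Shalova, Random Quadratic Form with random forcing: metastable
synchronization by noise, arXiv:2608.16664.
\bibitem{Vir} A.~D.~Virtser, On the simplicity of the spectrum of Lyapunov's
characteristic indices of a product of random matrices, \emph{Teor. Veroyatnost.
i Primenen.} 28 (1983).
\end{thebibliography}
\end{document}
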